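# Confirmation Under the Logical Prior, and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demski's prior over first-order theories is studied for grammar-based sentence generators satisfying a tail condition. It is shown that the prior confirms every consistent universal generalization of length $\ell$ from its instances at any $2^{O(\ell)}$ distinct constants. Prenex sentences of length $\ell$ with $d$ quantifiers can be evaluated, with high probability under the prior, on a fixed sample of $2^{O(\ell 2^d)}$ closed terms. Up to the constant in the exponent, both bounds are optimal among all priors which give consistent sentences positive probability (the second when $\ell$ exceeds a constant multiple of $d\log 2d$). Further limits are proved for learning frequencies and for instances at numerals.

## 1 Introduction & Motivation

This paper asks how well the logical prior of Demski [1] learns general laws from their instances, and whether another prior could do better. That prior, $P_L$, is defined by drawing first-order sentences at random and keeping each one which is consistent with those already kept. It is shown in [1] that $P_L$ obeys the laws of probability and can be approximated. The paper ends with a concession: observing more and more instances does not drive the probability of a universal generalization to 1.

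Whether this is right depends on what counts as an instance. It is right for numerals. However, the language of [1] has infinitely many constants, and for instances at those constants the opposite holds.

The main idea is to look at the first sentence which mentions a symbol. Suppose the random theory contains $\exists x\,\neg S(x)$. If the first sentence drawn about a constant $c$ says $\neg S(c)$, then nothing kept so far can contradict it, and $c$ becomes a counterexample. Thus the process carries out Henkin's construction of witnesses [8] by accident. There are two obstacles. A grammar pays for a symbol at every occurrence, so the useful sentence must mention its new symbol only once. Also, one long sentence can use up many symbols, so the trials are not independent.

Call a prior *non-dogmatic* if it gives every consistent sentence positive probability. For the generators of section 2.2, the results are as follows.

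- **Instances.** $P_L$ confirms a consistent generalization of length $\ell$ from any $2^{O(\ell)}$ distinct constants, and the error then falls exponentially. Every non-dogmatic prior needs $2^{\Omega(\ell)}$ instances in the worst case (Theorems 1 and 5).
- **Nested quantifiers.** Under $P_L$, the $d$ quantifiers of a prenex sentence of length $\ell$ can be restricted to fixed sets of $2^{O(\ell2^d)}$ terms, with error $2^{-\ell}$. Every non-dogmatic prior needs $2^{\Omega(\ell2^d)}$ terms even for error $1/(d+2)$, once $\ell$ exceeds a constant multiple of $d\log 2d$ (Theorems 3 and 6).
- **Frequencies.** A non-dogmatic prior which confirms exponentially fast from every set of constants, as $P_L$ does, cannot learn small frequencies (Theorem 7).
- **Numerals.** From a consistent set of instances at all numerals, $P_L$ confirms to any desired level a weaker generalization which still implies all of them. No approximable non-dogmatic prior can use a single such weakening for all formulas (Theorems 8 and 9).

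The first three lower bounds make no computability assumption.

## 2 Selected Background and Notation

### 2.1 First-Order Logic

The language is that of [1]. It has equality, $\wedge,\vee,\neg,\forall,\exists$, variables $v_j$, and predicate and function symbols $p_j,f_j$ of every arity. Symbols with the same subscript and different arities are different. I write $c_j$ for the constant with subscript $j$, and $p$ for a fixed unary predicate. The connectives $\to$ and $\leftrightarrow$ are abbreviations.

A *sentence* is a closed formula, and $S(x)$ has no free variable other than $x$. The length $|A|$ counts characters, with subscripts written in decimal. Logarithms are in base 2.

A *prior* is a function on sentences obeying the axioms (P0)–(P3) of [1]. That is, it is a finitely additive probability which respects logical equivalence. By compactness, it extends to a probability measure on complete consistent theories. It is *approximable* if its values are, uniformly in the sentence, limits of computable sequences of rationals.

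### 2.2 The Logical Prior

Sentences are drawn independently from a distribution $\mathcal G$. A draw is kept if it is consistent with the draws kept before it. Let $T$ be the set of kept sentences, and put $P_L(A)=\Pr[A\in T]$.

A *form* is a sentence in which the subscripts of function symbols, including constants, are left blank. A blank is *idle* if it lies inside the part $R$ of a subformula $(v_1=v_1\vee R)$, and *live* otherwise. A sentence *mentions* a function symbol if the symbol occurs in a live position. The truth of a sentence does not depend on function symbols which it does not mention.

I assume the following throughout.

- **(G1)** A draw is made by choosing a random form and filling its blanks independently from a distribution $w$ on the positive integers.
- **(G2)** For some $\kappa$, every sentence satisfies $\mathcal G(A)\ge2^{-\kappa|A|}$.
- **(G3)** The number $L$ of live blanks satisfies $\mathbb E z^L<\infty$ for some $z>1$.

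Constants in $O(\cdot)$ may depend on $\mathcal G$. By (G2), almost surely every sentence is drawn, so $T$ is maximal consistent. Considering only the first draw gives

$$P_L(E)\ge2^{-\kappa|E|}\quad\text{for consistent }E.\tag{1}$$

The grammar of [1] leaves its parameters open. It satisfies (G1)–(G3) whenever:

- each syntactic choice has a fixed positive probability, and arities are geometric;
- a term has on average fewer than one immediate subterm;
- a formula has on average at most one immediate subformula.

The last condition allows equal weights on the seven kinds of formula. Outputs with free variables are redrawn, as are digit strings which do not denote a positive integer.

Only (G3) needs checking. Terms are subcritical branching processes with exponential offspring tails. So the generating function $\psi(z)$ for the number of blanks in an atomic formula is finite and continuous near $z=1$. Let $r_0,r_1,r_\wedge,r_\vee$ be the probabilities of choosing an atomic formula, a negation or quantifier, a conjunction, and a disjunction. Let $\eta>0$ be the probability of generating $v_1=v_1$. The generating functions $F_n$ for live blanks in atomic subformulas of depth less than $n$ satisfy $F_0=1$ and $F_{n+1}=\Phi(z,F_n)$, where

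$$\Phi(z,F)=r_0\psi(z)+r_1F+r_\wedge F^2+r_\vee\bigl(\eta+(F-\eta)F\bigr).$$

We have $\Phi(1,1)=1$ and $\partial_F\Phi(1,1)=r_1+2r_\wedge+(2-\eta)r_\vee<1$. Hence $\Phi(z,y)\le y$ for some $y,z>1$. Since $\Phi$ is increasing in $F\ge1$, induction gives $F_n\le y$ for all $n$, and so $\mathbb Ez^L\le y$. Redrawing open formulas conditions the form on an event of positive probability, which preserves finiteness.

## 3 Confirmation by Instances

### 3.1 Requirements

A non-dogmatic prior $P$ *confirms from* closed terms $t_1,t_2,\dots$ if

$$P\bigl(\forall x\,S(x)\mid S(t_1)\wedge\dots\wedge S(t_n)\bigr)\to1$$

whenever $\forall x\,S(x)$ is consistent. For the constants, this follows from Gaifman's condition [3]:

**(P4)** $P(\forall x\,S(x))=\lim_n P(S(c_1)\wedge\dots\wedge S(c_n))$.

A quantitative version for several quantifiers will also be needed. A *sample* of depth $d$ is a list $D=(D_1,\dots,D_d)$ of finite nonempty sets of closed terms. Consider a sentence

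$$A=Q_1x_1\cdots Q_dx_d\,S,\tag{2}$$

where the variables are distinct and $S$ is quantifier-free. Let $A^D$ be the quantifier-free sentence obtained by replacing each $Q_k$ with a conjunction or disjunction over $D_k$.

The sample is *$(\ell,\varepsilon)$-adequate* for $P$ if

$$P(A\leftrightarrow A^D\mid E)\ge1-\varepsilon$$

for every $A$ of the form (2) and every consistent $E$, both of length at most $\ell$. In words, the prior expects the sample to be representative for all short questions, given any short background theory.

### 3.2 Witnesses from the Generative Process

A *template* $C[g]$ is a sentence with exactly one occurrence, in a live position, of a new function symbol $g$. Write $g_j$ for the symbol of our language with subscript $j$ and the same arity as $g$. By (G1),

$$\mathcal G(C[g_j])=a\,w_j$$

for a number $a$ which does not depend on $j$. Call $a$ the *weight* of the template. Summing over $j$ gives $a\le1$, and (G2) gives $a\ge2^{-\kappa|C[g_1]|}$.

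**Lemma 1.** *There is $\gamma>0$, depending only on $\mathcal G$, with the following property. Let $C[g]$ have weight $a$. Let $J$ be a set of $n$ subscripts such that no $g_j$ with $j\in J$ occurs in $C[g]$. Then*

$$\Pr\bigl[\,T\cup\{C[g]\}\text{ is consistent, and }C[g_j]\notin T\text{ for all }j\in J\,\bigr]\le e^{-\gamma an}.$$

*Proof.* Call a draw a *success* if it is $C[g_j]$ for some $j\in J$ and no earlier draw mentions $g_j$.

If $T\cup\{C[g]\}$ has a model, then every success is kept. Indeed, reinterpret $g_j$ in that model to agree with $g$. The previously kept sentences remain true, and $C[g_j]$ becomes true. So it suffices to bound the probability that there is no success.

By (G3), choose $\gamma>0$ with $\mathbb Ee^{\gamma L}\le2$. Put $z=e^{\gamma a}$. Convexity gives $z^L\le1-a+ae^{\gamma L}$, so $\mathbb Ez^L\le1+a$.

Let $X_t$ count the $j\in J$ for which $g_j$ is mentioned in the first $t$ draws. Let $M_t=z^{X_t}$ if there has been no success so far, and $M_t=0$ otherwise. I claim that $M_t$ is a supermartingale.

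Condition on $t$ draws containing no success. Let $U\subseteq J$ be the set of $j$ for which $g_j$ is still unmentioned, and let $W=\sum_{j\in U}w_j$. The increment $\Delta=X_{t+1}-X_t$ is at most the number of live blanks filled from $U$. Given the form, that number is binomial with parameters $L$ and $W$. By convexity of $y\mapsto y^L$,

$$\mathbb Ez^\Delta\le\mathbb E(1-W+Wz)^L\le1-W+W\,\mathbb Ez^L\le1+aW.$$

The next draw is a success with probability $aW$, and in that case $\Delta=1$. Therefore the conditional expectation of $M_{t+1}/M_t$ is at most $1+aW-aWz\le1$, which proves the claim.

Almost surely, every $g_j$ is eventually mentioned. So $M_t\to z^n$ on the event that there is no success. By Fatou's lemma, that event has probability at most $z^{-n}$. □

**Theorem 1.** *Let $S(x)$ have length at most $\ell$. There is $\delta\ge2^{-O(\ell)}$ such that, for every finite set $J$ of subscripts of constants not occurring in $S$,*

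$$P_L\Bigl(\exists x\,\neg S(x)\wedge\bigwedge_{j\in J}S(c_j)\Bigr)\le e^{-\delta|J|}.\tag{3}$$

*In particular, $P_L$ obeys (P4). If $\forall x\,S(x)$ is consistent and $0<\varepsilon\le1/2$, then instances at any $2^{O(\ell)}\log(1/\varepsilon)$ distinct constants raise its probability to at least $1-\varepsilon$.*

*Proof.* Use the template $\exists x\,(x=g\wedge\neg S(x))$, with $g$ a constant. Its weight is at least $2^{-O(\ell)}$. It is consistent with $T$ whenever $\exists x\,\neg S(x)\in T$, and its $j$th instance is equivalent to $\neg S(c_j)$. Lemma 1 gives (3).

At most $\ell$ constants occur in $S$, so (P4) follows. For the last claim, divide (3) by the probability of the evidence. This is at least $P_L(\forall x\,S(x))$, which is at least $2^{-O(\ell)}$ by (1). □

The same argument shows when the concession in [1] applies. The *head* of a closed term is its outermost function symbol.

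**Theorem 2.** *For a sequence of closed terms whose heads have bounded arity, the following are equivalent:*

*(a) $P_L$ confirms from the sequence.*

*(b) Some non-dogmatic prior confirms from the sequence.*

*(c) The sequence has infinitely many different heads.*

*Proof.* By (1), (a) implies (b).

Suppose that there are only finitely many heads $h$. The sentence

$$E=\exists x\,\neg p(x)\wedge\bigwedge_h\forall\bar y\;p(h(\bar y))$$

has a two-element model. It implies $p(t)$ for every term $t$ of the sequence, and it refutes $\forall x\,p(x)$. So the posterior of $\forall x\,p(x)$ never exceeds $1-P(E)$. Hence (b) implies (c).

Given (c), infinitely many heads have the same arity. At that arity, use the template

$$\forall\bar y\,\exists x\,(x=g(\bar y)\wedge\neg S(x)).$$

If $\exists x\,\neg S(x)\in T$, this is consistent with $T$, since $g$ can be a constant function. Its $j$th instance refutes $S(t)$ for every $t$ with head $g_j$. By Lemma 1,

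$$P_L(\exists x\,\neg S(x)\wedge S(t_1)\wedge\dots\wedge S(t_n))\to0.$$

Now (a) follows from (1). □

I turn to nested quantifiers. For $A$ as in (2), let $R_k(x_1,\dots,x_k)$ be the part of $A$ following $Q_kx_k$, negated if $Q_k$ is $\forall$. Consider the following event.

**(W)** For every $k\le d$ and every $\bar t\in D_1\times\dots\times D_{k-1}$ with $\exists x_kR_k(\bar t,x_k)\in T$, some $t\in D_k$ has $R_k(\bar t,t)\in T$.

On this event we can replace the quantifiers one at a time, from the outside in, and obtain $(A\leftrightarrow A^D)\in T$. So by (1), a sample is $(\ell,2^{-\ell})$-adequate if (W) fails with probability at most $2^{-(\kappa+1)\ell}$ for each $A$ of length at most $\ell$. Such an $A$ has $d\le\ell$.

**Theorem 3.** *For all $\ell,d\ge1$, the prior $P_L$ has an $(\ell,2^{-\ell})$-adequate sample of depth $d$ with $\log|D_k|=O(\ell2^k)$ for every $k\le d$.*

*Proof.* Let $m=2^{\nu\ell}$, for an integer $\nu$ to be chosen. Define

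$$D_k=\{f_j(t_1,\dots,t_{k-1}):j\le m,\ t_i\in D_i\}.$$

Then $|D_k|=m\prod_{i<k}|D_i|=m^{2^{k-1}}$.

Fix $A$ and $k$, and use the template

$$\forall x_1\cdots\forall x_{k-1}\exists x_k\,\bigl(x_k=g(x_1,\dots,x_{k-1})\wedge(R_k\vee\neg\exists x_kR_k)\bigr).$$

This says that $g$ is a Skolem function for $R_k$, so it is consistent with every consistent theory in our language. Its length is $O(\ell)$, and at most $\ell$ of the $g_j$ occur in it. If one of its instances with $j\le m$ belongs to $T$, then (W) holds at level $k$.

By Lemma 1, (W) fails with probability at most

$$\ell\exp\bigl(-\gamma2^{-O(\ell)}(m-\ell)\bigr).$$

For $\nu$ sufficiently large, depending only on $\mathcal G$, this is at most $2^{-(\kappa+1)\ell}$. □

If the sample must consist of constants, the bound depends on how subscripts are generated.

**Theorem 4.** *Suppose $w_j\ge b\,j^{-\alpha}(\log2j)^{-2}$ for fixed $b>0$ and $\alpha\ge1$. For all $\ell,d\geq 1$, the prior $P_L$ has an $(\ell,2^{-\ell})$-adequate sample $D_k=\{c_1,\dots,c_{n_k}\}$ with $\log n_k=O(\ell(1+\alpha)^k)$.*

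*Proof.* Put $n_k=2^{u_k}$, where $u_1=\nu\ell$ for an integer $\nu\ge2$, and

$$u_{k+1}=u_k+\lceil\alpha u_k+3\log(1+u_k)\rceil.$$

Since $u_k\ge2^k$, the sum of the numbers $(1+3\log(1+u_k))/u_k$ is bounded by an absolute constant. It follows that $u_k=O(u_1(1+\alpha)^k)$. We also have

$$n_k\ge2^{\nu\ell}\prod_{h<k}2^{\alpha u_h}(1+u_h)^3.$$

Fix $A$, $k$, and subscripts $i_h\le n_h$ for $h<k$. Use the template

$$\exists x_1\cdots\exists x_k\,(x_1=c_{i_1}\wedge\dots\wedge x_{k-1}=c_{i_{k-1}}\wedge x_k=g\wedge R_k).$$

It is consistent with $T$ exactly when (W) asks for a witness for this tuple. Its $j$th instance says that $c_j$ is such a witness.

With all $i_h=1$, the template has length $O(\ell)$. So (G1), (G2) and $k\le\ell$ show that its weight satisfies

$$\gamma a\ge2^{-O(\ell)}\prod_{h<k}w_{i_h}\ge2^{-\beta\ell}\prod_{h<k}2^{-\alpha u_h}(1+u_h)^{-2},$$

for a constant $\beta$ independent of $\nu$. At most $2\ell\le n_k/2$ constants occur in the template. By Lemma 1, (W) fails at this tuple with probability at most $e^{-\Lambda\Pi}$, where

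$$\Lambda=2^{(\nu-\beta)\ell-1},\qquad\Pi=\prod_{h<k}(1+u_h)\ge1.$$

There are $2^{u_1+\dots+u_{k-1}}\le e^\Pi$ tuples. For sufficiently large $\nu$, the total failure probability is therefore at most $\ell e^{1-\Lambda}\le2^{-(\kappa+1)\ell}$. □

The digit process suggested in [1] has $w_j\ge j^{-\log_{10}11}/121$, which gives $\log n_d=O(\ell\cdot2.042^d)$. Taking $w_j$ proportional to $1/(j(\log2j)^2)$ gives $O(\ell2^d)$ with constants alone.

### 3.3 Lower Bounds

The next two theorems show that no change of prior improves Theorems 1 and 3 beyond the constants in the exponents.

Fix a constant $o$ and a binary function symbol, written $\langle\cdot,\cdot\rangle$. Let $B$ be the consistent sentence saying that this function is injective on pairs and never takes the value $o$. For bit strings $u$, define

$$\tau_\emptyset=o,\qquad\tau_{0u}=\langle o,\tau_u\rangle,\qquad\tau_{1u}=\langle\langle o,o\rangle,\tau_u\rangle.$$

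For $m\ge1$, the $2^m$ terms $\tau_u$ with $u\in\{0,1\}^m$ have length $O(m)$, and $B$ implies that they are distinct.

**Theorem 5.** *Let $P$ be a non-dogmatic prior, and let $t_1,\dots,t_n$ be closed terms, $n\ge2$. There is a formula $S(x)$ of length $O(\log n)$ such that $\forall x\,S(x)$ is consistent and*

$$P\bigl(\forall x\,S(x)\mid S(t_1)\wedge\dots\wedge S(t_n)\bigr)\le1/n.$$

*The implied constant is absolute.*

*Proof.* Choose $m$ with $2n\le2^m<4n$. In any model of $B$, at most half of the $\tau_u$ with $u\in\{0,1\}^m$ are equal to one of the $t_i$. So there is $u$ for which

$$P\Bigl(\bigwedge_i t_i\ne\tau_u\Bigm|B\Bigr)\ge1/2.$$

Let $c$ be a constant other than $o$. Given $B$, the sentences $c=\tau_v$ for $v\in\{0,1\}^m$ are mutually exclusive. Choose $v$ with $P(c=\tau_v\mid B)\le2^{-m}$, and let $S(x)$ be

$$B\wedge(x\ne\tau_u\vee c=\tau_v).$$

The generalization is equivalent to $B\wedge c=\tau_v$. This is consistent and has probability at most $2^{-m}P(B)$. The evidence has probability at least $P(B)/2$. The ratio is at most $2^{1-m}\le1/n$. □

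**Theorem 6.** *There is an absolute constant $\lambda$ with the following property. Let $P$ be a non-dogmatic prior, let $d\ge1$, and let $\ell\ge\lambda d\log2d$. Every $(\ell,\frac1{d+2})$-adequate sample of depth $d$ for $P$ satisfies*

$$\log|D_d|\ge\ell2^d/\lambda.$$

*Proof.* For $u\in\{0,1\}^m$ and $2\le k\le d$, consider the valid sentences

$$A_u:\quad\exists x_1\forall x_2\cdots\forall x_d\ (x_1=\tau_u),$$

$$A_k:\quad\forall x_1\cdots\forall x_{k-1}\exists x_k\forall x_{k+1}\cdots\forall x_d\ \bigl(x_k=\langle x_1,\langle x_2,\dots\langle x_{k-1},o\rangle\dots\rangle\rangle\bigr).$$

These sentences and $B$ have length at most $\lambda_1(m+d\log2d)$, for an absolute constant $\lambda_1$. Take $\lambda=16\lambda_1$ and $m=\lfloor\ell/(2\lambda_1)\rfloor$. Then all the lengths are at most $\ell$, and $m-1\ge\ell/(4\lambda_1)$.

Work under $P(\cdot\mid B)$, and put $\varepsilon=1/(d+2)$. By adequacy, each $A_u^D$ and each $A_k^D$ has probability at least $1-\varepsilon$. Let $Z_k\le|D_k|$ be the random number of distinct individuals named by $D_k$.

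The sentence $A_u^D$ says that $\tau_u$ is named in $D_1$. So the expected fraction of the $\tau_u$ not named there is at most $\varepsilon$. By Markov's inequality, $Z_1\ge2^{m-1}$ except with probability at most $2\varepsilon$.

Since pairing is injective, $A_k^D$ implies $Z_k\ge Z_1\cdots Z_{k-1}$.

The total probability that any of these $d$ inequalities fails is at most $(d+1)\varepsilon<1$. So they hold together in some model. There, induction gives $\log(Z_1\cdots Z_k)\ge2^{k-1}(m-1)$. Hence

$$\log|D_d|\ge\log Z_d\ge2^{d-2}(m-1)\ge\ell2^d/\lambda.\qquad\square$$

In this range $2^{-\ell}\le1/(d+2)$. So the smallest $(\ell,2^{-\ell})$-adequate sample for $P_L$ has $2^{\Theta(\ell2^d)}$ terms. Theorem 6 concerns evaluation on a fixed sample; it does not cover every way of inferring a sentence from data.

The decay in (3) cannot be faster than exponential either, for any non-dogmatic $P$. Given $E=\exists x\,p(x)\wedge\exists x\,\neg p(x)$, some assignment of truth values to $p(c_1),\dots,p(c_{2n})$ has probability at least $4^{-n}$. It contains $n$ instances of $p$ or $n$ instances of $\neg p$. For that formula and those constants, the left side of (3) is at least $4^{-n}P(E)$.

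Exponential decay also has a cost. For $y\in\{0,1\}^n$, let $P(y)$ be the probability that, among $j\le n$, the sentence $p(c_j)$ fails exactly when $y_j=1$. Let $\mu_q$ be the distribution of independent bits equal to 1 with probability $q$.

**Theorem 7.** *Let $P$ be a non-dogmatic prior which satisfies (3) for $S=p$, some $\delta>0$, and all finite $J$. (By Theorem 1, $P_L$ is one.) There is $\theta>0$ such that, for every $0<q<\theta$ and $\mu_q$-almost every sequence $y$,*

$$P(y_1\dots y_n)\le e^{-\delta n/3}\mu_q(y_1\dots y_n)\quad\text{for all large }n.$$

*Proof.* Let $h$ be the binary entropy function in natural units. Choose $0<\theta\le1/2$ with $h(\theta)+\theta\delta\le\delta/2$. Let $Y_n$ be the set of strings of length $n$ with at least one and at most $\theta n$ ones.

There are at most $e^{h(\theta)n}$ such strings. By (3), each has $P$-probability at most $e^{-\delta(1-\theta)n}$. Hence $P(Y_n)\le e^{-\delta n/2}$.

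The strings in $Y_n$ which violate the claimed inequality have total $\mu_q$-probability at most $e^{\delta n/3}P(Y_n)\le e^{-\delta n/6}$. By the law of large numbers, almost surely $y_1\dots y_n\in Y_n$ for all large $n$. The Borel–Cantelli lemma finishes the proof. □

So on data with rare exceptions, the excess log loss of such a prior grows linearly. That of Laplace's rule grows only logarithmically.

### 3.4 Numerals

Fix a unary function symbol $s$, and write $\bar n$ for $s^n(o)$. Numerals have only two heads, so by Theorem 2 no non-dogmatic prior confirms from them. There might be individuals other than the numbers. It is natural, then, to restrict the generalization to numbers.

Frege and Dedekind defined a number as a member of every set which contains zero and is closed under successor. I use a finite part of this definition, representing sets as the fixed points of the unary symbols $g_j$. Put

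$$I(g):\quad g(o)=o\wedge\forall y\,\bigl(g(y)=y\to g(s(y))=s(y)\bigr),$$

$$N_m(x):\quad\bigwedge_{j\le m}\bigl(I(g_j)\to g_j(x)=x\bigr).$$

Every $N_m(\bar n)$ is logically valid. So $\forall x\,(N_m(x)\to S(x))$ implies every instance $S(\bar n)$.

**Theorem 8.** *Let $S(x)$ have length at most $\ell$, and suppose that $\{S(\bar n):n\ge0\}$ is consistent. Let $0<\varepsilon\le1/2$. For all $m\ge2^{O(\ell)}\log(1/\varepsilon)$,*

$$\lim_nP_L\bigl(\forall x\,(N_m(x)\to S(x))\mid S(\bar0)\wedge\dots\wedge S(\bar n)\bigr)\ge1-\varepsilon.$$

*Proof.* We need to express $I(g)\wedge\forall x\,(g(x)=x\to S(x))$ with one occurrence of $g$. This can be done by a standard device for abbreviating formulas with equality [2]. Let $C[g]$ be

$$\forall x\,\exists y\,\bigl[(y=x\to S(x))\wedge\forall u\forall v\,(K\to g(u)=v)\bigr],$$

where $K$ is

$$(u=x\wedge v=y)\ \vee\ (u=o\wedge v=o)\ \vee\ (y=x\wedge u=s(x)\wedge v=u).$$

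The first disjunct forces $y=g(x)$, and the other two then express $I(g)$. The weight $a$ is at least $2^{-O(\ell)}$, and at most $\ell+1$ of the $g_j$ occur in $C[g]$.

Any model of all the $S(\bar n)$ expands to a model of $C[g]$: let $g$ fix the values of the numerals and send everything else to $o$.

Let $V$ be the event that every $S(\bar n)$ belongs to $T$. For some $j\le\ell+2$, the symbol $g_j$ does not occur in $C[g]$. The sentence $C[g_j]$ is then consistent and implies all the instances. So $\Pr[V]\ge2^{-O(\ell)}$ by (1).

Write $F$ for $\forall x\,(N_m(x)\to S(x))$. Since $F$ implies all the instances, the limit in question is $P_L(F)/\Pr[V]$. On $V$, the template is consistent with $T$. Also, each $C[g_j]$ with $j\le m$ implies $F$. By Lemma 1, the limit is at least

$$1-e^{-\gamma a(m-\ell-1)}/\Pr[V],$$

which is at least $1-\varepsilon$ for the stated $m$. □

The dependence of $m$ on $S$ cannot be removed. The next result is a variant of known limitations [4, 14]. Its proof is the majority-vote argument of Jockusch and Soare [11], carried out relative to the halting problem.

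**Theorem 9.** *Let $P$ be an approximable non-dogmatic prior. Let $N(x)$ be any formula such that every $N(\bar n)$ is valid. For each $\varepsilon>0$ there is $S(x)$, with $\{S(\bar n):n\ge0\}$ consistent, such that for all $n$,*

$$P\bigl(\forall x\,(N(x)\to S(x))\mid S(\bar0)\wedge\dots\wedge S(\bar n)\bigr)<\varepsilon.$$

*Proof.* Let $\mathsf Q$ be the conjunction of the axioms of Robinson arithmetic. It decides bounded sentences correctly. For each $k$, it proves $y\le\bar k\vee\bar k\le y$, and that $y\le\bar k$ holds only for $y=\bar0,\dots,\bar k$ [7].

Take $S(x)=\mathsf Q\wedge R(x)$, where $R$ is bounded and true of all natural numbers. Every instance of $S$ at a numeral is equivalent to $\mathsf Q$. So the displayed probability is $P(F_R\mid\mathsf Q)$, where $F_R$ is $\forall x\,(N(x)\to R(x))$.

Suppose that this is at least $\varepsilon$ for every such $R$. Let $\mathcal C$ be the set of complete extensions of $\mathsf Q$ containing every $F_R$. These sentences are closed under conjunction, up to equivalence. Hence $P(\mathcal C\mid\mathsf Q)\ge\varepsilon$, and one of them, $E$, has $P(\mathcal C\mid\mathsf Q\wedge E)>2/3$.

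Take disjoint $\Sigma^0_2$ sets $U_0,U_1$ which no set computable from the halting problem separates. Write $e\in U_i$ as $\exists k\forall x\,R_i(e,k,x)$, with $R_i$ bounded. For a given $e$, put

$$H_i(y):\quad\forall x\,(N(x)\to R_i(\bar e,y,x)).$$

A theory in $\mathcal C$ contains $H_i(\bar k)$ exactly when $\forall x\,R_i(e,k,x)$ is true. Consider the Rosser-style sentence

$$\rho_e:\quad\exists y\,\bigl(H_0(y)\wedge\forall z\,(z\le y\to\neg H_1(z))\bigr).$$

If $e\in U_0$, every theory in $\mathcal C$ contains some $H_0(\bar k)$ and no $H_1(\bar j)$, so it contains $\rho_e$. If $e\in U_1$, every theory in $\mathcal C$ contains some $H_1(\bar k)$ and no $H_0(\bar j)$. Splitting into $y\le\bar k$ and $\bar k\le y$ then refutes $\rho_e$.

Thus $P(\rho_e\mid\mathsf Q\wedge E)$ exceeds $2/3$ on $U_0$ and is below $1/3$ on $U_1$. Since $P$ is approximable, a halting oracle computes this number to any precision. This separates $U_0$ from $U_1$, a contradiction. □

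### 3.5 Comparison

Priors which confirm generalizations have usually been built for that purpose. Hintikka [9] and Zabell [15] treat monadic predicates. The closest earlier work is that of Hutter, Lloyd, Ng and Uther [10], who follow [3, 4] and construct priors satisfying Gaifman's condition in higher-order logic. So the existence of a prior obeying (P4) is not new. What is added here is that the unmodified process of [1] obeys it, with rates which no non-dogmatic prior can essentially improve. I know of no earlier matching bounds of this kind for full first-order logic.

There is no conflict with the impossibility results of Sawin and Demski [14], or of Mercier, Lopez-Wild and Spiegel [13]. Those results impose Gaifman's condition on the numerals. Here a counterexample may be a nonstandard element named by a constant. Theorem 8 avoids them by changing the generalization. Its use of an extra symbol to compress infinitely many sentences into one goes back to Kleene [12].

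Later work asks a prior to give positive probability to every consistent computably enumerable theory. The variant of $P_L$ in [6] does so by sampling programs, and the property is proved for logical inductors in [5]. In our language it is incompatible with (P4), because of the theory

$$\{\exists x\,\neg p(x),\ p(c_1),\ p(c_2),\dots\}.$$

Similarly, a generator which weights sentences by algorithmic probability violates (3). It gives the conjunction of the first $n$ of these sentences weight $\Omega(n^{-2})$. So some restriction on the generator, such as (G1)–(G3), is necessary.

## 4 Conclusion & Questions

For generators satisfying (G1)–(G3), the probability laws proved in [1] extend to Gaifman's condition. The number of instances needed, and the size of a representative sample, are optimal among non-dogmatic priors up to the constant in the exponent. Among sequences of terms with heads of bounded arity, $P_L$ fails to confirm only where every non-dogmatic prior fails. The price of its exponential rate is that it cannot learn that a law has rare exceptions.

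Two gaps remain. For samples of constants under the digit process of [1], the least possible $\log n_d$ lies between constant multiples of $\ell2^d$ and $\ell(1+\log_{10}11)^d$. I do not know its exact growth.

For numerals, Theorem 8 uses $m=2^{O(\ell)}$ auxiliary symbols at a fixed level of confidence, while Theorem 9 shows only that $m$ must be unbounded. The true rate would measure how much auxiliary vocabulary the prior needs in order to believe the true universal laws of arithmetic of a given length.
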